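# The Minimax Value of a False Restriction in High-Dimensional Residual Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multivariate regression with $p$ responses, a true linear restriction of rank $q$ on the coefficients adds $q$ degrees of freedom for estimating the error covariance. We ask how much of this benefit survives when the restriction is false. The errors are Gaussian with arbitrary covariance, the loss is Stein's, and $p$ is proportional to the residual degrees of freedom. If the mean squared standardized violation is at most $D$, the restriction lowers the minimax risk by an amount of exact order $\min\{q/\log D,\ p/\log^2D\}$. Its value therefore decays only logarithmically in the size of the violation. We find the sharp constants when $q\log D=o(p)$ and when $q\ge p$, using estimators that do not know $D$. The lower bounds hold for all estimators and rest on an information inequality for the triangular group.

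## 1 Introduction

Consider the multivariate regression
$$Y=XB+E,$$
where $Y$ is $n\times p$, the design $X$ is $n\times d$ of full column rank, and the rows of $E$ are independent $\mathcal N_p(0,\Sigma)$. The residuals carry $m=n-d$ degrees of freedom for estimating $\Sigma$. If $RB=0$ for a known $q\times d$ matrix $R$ of rank $q$, they carry $m+q$.

Karamikabir and Arashi (2026) exploit these extra degrees of freedom when $p$ is comparable to $n$, and they examine what happens if the restriction fails. Their measure of violation is $\delta^2=q\Delta/n$, where
$$\Delta=\frac{\operatorname{tr}(\Theta\Sigma^{-1}\Theta^\top)}{pq},\qquad \Theta=\{R(X^\top X)^{-1}R^\top\}^{-1/2}RB .$$
They conclude that their restricted estimator is preferable when $\Delta\lesssim1$. Their adaptive rule is designed to discard the restriction as $\Delta$ grows, and in both of their real-data analyses they drop it because it is rejected.

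We ask what a false restriction is worth to the best possible estimator. For estimating a mean the answer is familiar: a second sample with squared bias $D$ is worth a fraction of order $1/D$ of an unbiased one. For a covariance matrix the answer is different. We show that knowing $\Delta\le D$ is worth, up to constants,
$$\min\Big\{\frac q{\log D},\ \frac p{\log^2D}\Big\}$$
residual degrees of freedom. A violation that is polynomially large in $n$ costs only a logarithmic factor.

The reason is that a large violation need not hide $\Sigma$. If the rows of $\Theta$ resemble draws from $\mathcal N_p(0,D\Sigma)$, the estimated contrasts are just a rescaled sample from $\Sigma$. To hide $\Sigma$, the violation must have different magnitudes in different directions, and only $\log D$ orders of magnitude are available.

### 1.1 Related work

Three lines of research bear on the question.

The first uses an unknown mean to improve the estimate of a variance. It begins with Stein (1964). Matrix versions are due to Sinha and Ghosh (1987), Kubokawa and Srivastava (2003), and Tsukuma and Kubokawa (2016). The closest is Kubokawa and Srivastava, who use the sample mean matrix to dominate the minimax estimator of James and Stein (1961). These results establish that an improvement exists. To our knowledge, none determines how large an improvement can be guaranteed at a given distance from the restriction.

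The second concerns bounded parameters and bounded misspecification. Levit (1980) and Bickel (1981) showed that confining a normal mean to $[-a,a]$ lowers the minimax risk by about $\pi^2/a^2$. Our argument follows their principle that such a gain is a minimal Fisher information. Here the parameter lies in a noncommutative group of growing dimension. Bickel (1984) and Green and Strawderman (1991) study the use of possibly biased estimators of a mean.

The third is nonlinear shrinkage in the proportional regime; see Ledoit and Wolf (2018) for Stein's loss, and Lin and Pan (2024) and Bodnar, Derumigny and Parolya (2026) for recent work. This literature treats one correctly centered sample, typically with a bounded population spectrum. Karamikabir and Arashi (2026) bring restrictions into it. We take the question and the measure of violation from their paper, but use none of its theorems.

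### 1.2 Contributions

First, we determine the order of the minimax gain for every $q=O(p)$ and every $D$ up to about $e^{\sqrt p}$. The order changes form at $q\asymp p/\log D$.

Second, for restrictions of small rank we construct an estimator that approaches the sharp constant. Its risk never exceeds the unrestricted minimax risk by more than $O(q^2/p)$.

Third, for $q\ge p$ we show that a classical tuning-free rule, applied to the roots of the multivariate analysis of variance, attains the sharp constant.

Fourth, we prove matching lower bounds over all estimators. For $q\ge p$, the nearly least favorable violations are built from Jacobi ensembles.

### 1.3 Organization and notation

Section 2 defines the problem and the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ for the operator, Frobenius and Schatten-4 norms, and $\partial_t$ for a derivative at $t=0$. Constants $C$ may change from line to line. They depend only on the quantities in Condition 1 and on $\varepsilon$ where it appears. Inequalities involving them are asserted for all large $p$.

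## 2 The misspecified model and estimation

Let $\widehat B$ be the least-squares estimator, and put
$$W=(Y-X\widehat B)^\top(Y-X\widehat B),\qquad Z=\{R(X^\top X)^{-1}R^\top\}^{-1/2}R\widehat B .$$
Then $W$ has the Wishart law $\mathcal W_p(m,\Sigma)$. The $q\times p$ matrix $Z$ is independent of $W$ and has mean $\Theta$ and independent normal rows with covariance $\Sigma$. A sufficient statistic consists of $W$, $Z$ and an independent $(d-q)\times p$ normal matrix $Z_0$ whose mean is unconstrained.

The violation $\Delta$ is invariant under invertible linear transformations of the responses. So is the risk under Stein's loss,
$$\mathcal R(\widehat\Sigma)=\mathbb E\{\operatorname{tr}(\Sigma^{-1}\widehat\Sigma)-\log\det(\Sigma^{-1}\widehat\Sigma)-p\}.$$

Write $W=TT^\top$ with $T$ lower triangular with positive diagonal, and let
$$\nu_j=m+p+1-2j,\qquad N=\operatorname{diag}(\nu_1,\dots,\nu_p).$$
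Without a restriction, the James–Stein estimator $TN^{-1}T^\top$ is minimax, with constant risk
$$\mathcal R^*_m=\sum_{j=1}^p\{\log\nu_j-\mathbb E\log\chi^2_{m-j+1}\}.$$
We define the value of the restriction at violation level $D$ by
$$\mathcal G(D)=\mathcal R_m^*-\inf_{\widehat\Sigma}\ \sup_{(B,\Sigma):\ \Sigma\succ0,\ \Delta\le D}\mathcal R(\widehat\Sigma),$$
where the infimum is over all estimators based on $Y$. The function $\mathcal G$ is nonincreasing, with $\mathcal G(0)=\mathcal R^*_m-\mathcal R^*_{m+q}$ and $\mathcal G(\infty)=0$.

Both of our estimators have the form
$$\widehat\Sigma=T\,\Psi(V)\,T^\top,\qquad V=ZT^{-\top}.\tag{1}$$

### 2.1 A sequential estimator

Fix $\varepsilon\in(0,1)$, let $j_0=\lceil\varepsilon p\rceil$, and choose $1\le k\le\min(q,j_0/4)$. Let $v_j\in\mathbb R^k$ consist of the first $k$ entries of column $j$ of $V$. Define
$$A_j=\sum_{i\le j}v_iv_i^\top,\qquad \widehat L=\log\frac{\det A_p}{\det A_{j_0}},\qquad \beta_\varepsilon=\sum_{j>j_0}\frac1{\nu_j},\qquad \kappa=\frac{k\beta_\varepsilon}{\widehat L+C_0k},$$
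where $C_0$ is a constant. Let $H$ be the strictly lower triangular matrix with
$$H_{ji}=v_j^\top A_j^{-1}v_i\qquad(i<j,\ j>j_0)$$
and all other entries zero. The estimator $\widehat\Sigma_{\rm seq}$ is (1) with
$$\Psi=N^{-1}+\kappa\,(N^{-1}H+H^\top N^{-1}).$$
The intensity $\kappa$ is of James–Stein type, but its denominator grows only logarithmically with the violation.

### 2.2 An estimator based on the roots

Suppose $q\ge p$, and write $V^\top V=O\operatorname{diag}(\mu_1,\dots,\mu_p)O^\top$ with $\mu_1<\dots<\mu_p$. The $\mu_j$ are the roots of $\det(Z^\top Z-\mu W)=0$. The estimator $\widehat\Sigma_{\rm root}$ is (1) with $\Psi=ON^{-1}O^\top$.

This is the rule of Stein and of Dey and Srinivasan (1985), applied after whitening by $Z^\top Z$. Rules of this type appear in Loh (1991) and Kubokawa and Srivastava (2003). The following identity is their kind of risk calculation; what is new is the optimality proved below.

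**Proposition 1.** *If $q\ge p\ge2$ and $m\ge p$, then for all $B$ and $\Sigma$,*
$$\mathcal R_m^*-\mathcal R(\widehat\Sigma_{\rm root})=\mathbb E\sum_{i<j}\frac{4(j-i)}{\nu_i\nu_j}\,\frac{\mu_i}{\mu_j-\mu_i}>0 .$$

## 3 Asymptotic results

**Condition 1.** $p\to\infty$, $p/m\to c\in(0,1)$, and $1\le q=O(p)$.

**Condition 2.** The level $D=D_p\ge0$ satisfies $L:=\log(2+D)\le\sqrt p$.

No condition is placed on the spectrum of $\Sigma$ or on the direction of the violation. Define
$$K_1(c)=\frac14\log^2\frac{1+c}{1-c},\qquad K_2(c)=\frac{9\pi^2}{4c}\big\{(1+c)^{1/3}-(1-c)^{1/3}\big\}^3 .$$

**Theorem 1.** *Under Conditions 1 and 2:*

(i) $\mathcal G(D)\asymp\min\{q/L,\ p/L^2\}$.

(ii) *If $L\to\infty$ and $qL/p\to0$, then* $\mathcal G(D)=\{K_1(c)+o(1)\}\,q/L$.

(iii) *If $L\to\infty$ and $q\ge p$, then* $\mathcal G(D)=\{K_2(c)+o(1)\}\,p/L^2$.

One genuine degree of freedom is worth $\mathcal R^*_m-\mathcal R^*_{m+1}\to-\frac12\log(1-c^2)$. At $c=1/2$, a false restriction is therefore asymptotically worth about $2.1\,q/\log D$ degrees of freedom in case (ii), and about $13.4\,p/\log^2D$ in case (iii).

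Theorem 1 follows from the next three results.

### 3.1 Risk improvement under misspecification

**Theorem 2.** *Assume Condition 1, and let $C_0$ be a sufficiently large constant depending only on $c$. Then $\widehat\Sigma_{\rm seq}$ is positive definite, and for all $B$ and $\Sigma$,*
$$\mathcal R(\widehat\Sigma_{\rm seq})\le\mathcal R_m^*-\frac{\beta_\varepsilon^2\,k}{\log(1+q\Delta/k)+C}+\frac{Ck^2}{p}.$$

For fixed $q$ and $k=q$, the possible excess over $\mathcal R^*_m$ is $O(1/p)$, whatever the violation.

**Theorem 3.** *Assume Conditions 1 and 2, $L\to\infty$ and $q\ge p$. Then*
$$\sup_{\Delta\le D}\mathcal R(\widehat\Sigma_{\rm root})\le\mathcal R_m^*-\{K_2(c)+o(1)\}\,p/L^2 .$$

### 3.2 Optimality

**Theorem 4.** *Assume Conditions 1 and 2 and $L\to\infty$. Then*
$$\mathcal G(D)\le\{1+o(1)\}\min\Big\{K_1(c)\frac qL,\ K_2(c)\frac p{L^2}\Big\}.$$

Thus, for $q\ge p$, one estimator has risk below $\mathcal R^*_m$ at every parameter value and attains the optimal gain at every large $D$ allowed by Condition 2.

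The two bounds come from different violations. The first has a deterministic variance profile that grows exponentially across the responses. A restriction of large rank learns too much from such a profile. The second therefore randomizes its eigenvalues and eigenvectors within blocks.

## 4 Discussion

Rejecting a restriction does not make it useless for covariance estimation. The guaranteed gain decays like $1/\log D$, and like $1/\log^2D$ once $\log D$ exceeds $p/q$. The constants are asymptotic in $\log D$, so convergence may be slow, and we report no numerical study.

The gain is measured over all $\Sigma\succ0$. If it is known that $\underline\sigma I\preceq\Sigma\preceq\overline\sigma I$, then drawing the rows of $\Theta$ from $\mathcal N_p(0,\overline\sigma I-\Sigma)$ makes $Z$ ancillary, with $\mathbb E\Delta\le\overline\sigma/\underline\sigma$. In this sense a bound on the violation substitutes for a bound on the condition number.

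When $p/L\lesssim q<p$, we have determined the order of the gain but not its constant. We have also not treated the elliptical errors or the invariant quadratic loss of Karamikabir and Arashi (2026).

## Appendix

### Preliminaries

We use three published results.

**(F1) Hunt–Stein theorem** (Kiefer 1957; Bondar and Milnes 1981). Suppose a solvable Lie group leaves invariant a dominated model, its parameter set, and a continuous nonnegative loss with compact sublevel sets in the action. Then the minimax risk equals the minimax risk among randomized equivariant rules.

**(F2) Extreme eigenvalues** (Davidson and Szarek 2001; Chen and Dongarra 2005). Let $W\sim\mathcal W_p(m,I)$, with $p/m$ converging to a point of $(0,1)$. The eigenvalues of $W/m$ lie in $[1/C,C]$ outside an event of probability $e^{-p/C}$. Every fixed moment of $\|W/m\|$ and $\|(W/m)^{-1}\|$ is bounded for large $p$.

**(F3) Macaev's theorem** (Gohberg and Krein 1970). Triangular truncation is bounded in $\|\cdot\|_4$, uniformly in the dimension.

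We also need an elementary bound. If $Z'$ is $a\times b$ with independent unit-variance normal entries of arbitrary means, and $a\ge b+2$, then
$$\mathbb E\operatorname{tr}(Z'^\top Z')^{-1}\le b/(a-b-1).\tag{2}$$
Indeed, each diagonal entry of the inverse is the reciprocal squared distance from one column to the span of the others. That squared distance is conditionally a noncentral $\chi^2_{a-b+1}$ variable.

Riemann sums give
$$\Big(\sum_j\nu_j^{-1}\Big)^2\to K_1(c),\qquad \frac{2\pi^2}{3p}\Big(\sum_j\nu_j^{-2/3}\Big)^3\to K_2(c).\tag{3}$$

Lower triangular matrices $g$ with positive diagonal act by $(W,Z,Z_0)\mapsto(gWg^\top,Zg^\top,Z_0g^\top)$. Together with translations of $Z_0$, they form a solvable group that preserves $\Delta$ and the loss. The equivariant estimators are exactly those of the form (1). By (F1) and convexity of the loss, they suffice for computing $\mathcal G(D)$.

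For such estimators we may take $\Sigma=I$, and we do so from now on. Then $\|\Theta\|_F^2=pq\Delta$. The entries of $T$ are independent, with $T_{jj}^2\sim\chi^2_{m-j+1}$ and standard normal entries below the diagonal. Hence $\mathbb E\,T^\top T=N$. For bounded $\Psi$, writing $\Phi=N^{1/2}\Psi N^{1/2}-I$, we obtain
$$\mathcal R(\widehat\Sigma)-\mathcal R_m^*=\mathbb E\operatorname{tr}\{(\Psi-N^{-1})(T^\top T-N)\}+\mathbb E\{\operatorname{tr}\Phi-\log\det(I+\Phi)\}.\tag{4}$$

**Lemma 1.** *Let $\Xi$ be lower triangular. If $f$ is bounded and has a bounded continuous derivative along the flow $V\mapsto Ve^{t\Xi^\top}$, then*
$$\mathbb E\big[f(V)\operatorname{tr}\{\Xi(T^\top T-N)\}\big]=-\mathbb E\,\partial_tf(Ve^{t\Xi^\top}).$$

*Proof.* The right Haar measure of the triangular group is $\prod_jT_{jj}^{-(p-j+1)}dT$. Relative to it, $T$ has density proportional to $\prod_jT_{jj}^{\nu_j}\exp\{-\operatorname{tr}(T^\top T)/2\}$. Substitute $Te^{t\Xi}$ for $T$ in the integral defining $\mathbb Ef(V)$. This replaces $V$ by $Ve^{-t\Xi^\top}$, and the log density has derivative $\operatorname{tr}\{\Xi(N-T^\top T)\}$ at $t=0$. The integral does not depend on $t$, so differentiation gives the claim. ∎

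For $\Xi=e_je_i^\top$ with $i<j$, the trace in Lemma 1 is $(T^\top T)_{ij}$, and the flow adds $t$ times column $i$ to column $j$.

### Proof of Proposition 1

Condition on $Z$, and let $M=Z^\top Z$. Then $M^{-1/2}WM^{-1/2}\sim\mathcal W_p(m,M^{-1})$. Write this matrix as $U\operatorname{diag}(l_j)U^\top$, where $l_j=1/\mu_j$. The singular value decomposition of $M^{-1/2}T$ shows that
$$M^{-1/2}\widehat\Sigma_{\rm root}M^{-1/2}=U\operatorname{diag}(l_j/\nu_j)U^\top .$$
The Stein–Haff identity, as used by Dey and Srinivasan (1985), gives
$$\mathbb E\operatorname{tr}\widehat\Sigma_{\rm root}=\sum_i\frac{m-p+1}{\nu_i}+2\,\mathbb E\sum_{i<j}\frac{l_i/\nu_i-l_j/\nu_j}{l_i-l_j}.$$
The last fraction equals
$$\frac1{\nu_i}-\frac{2(j-i)}{\nu_i\nu_j}\,\frac{\mu_i}{\mu_j-\mu_i}.$$
The nonrandom terms sum to $p$, because $m-p+1+2(p-i)=\nu_i$. Finally, $-\mathbb E\log\det\widehat\Sigma_{\rm root}=\mathcal R_m^*$. ∎

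### Proof of Theorem 1

Part (iii) follows from Theorems 3 and 4. For (ii), use Theorem 4, and use Theorem 2 with $k=q$. The remainder $Cq^2/p$ is $o(q/L)$, and $\lim_p\beta_\varepsilon^2\to K_1(c)$ as $\varepsilon\to0$.

For the lower bound in (i), use Theorem 2 with $\varepsilon=1/2$ and $k=\min\{q,\lfloor c_0p/L\rfloor\}$, where $c_0>0$ is small. Then $q/k\le CL/c_0$, so
$$\mathcal G(D)\ge\frac kL\Big\{\frac1{C\log(1/c_0)}-Cc_0\Big\}.$$
The bracket is positive for small $c_0$.

For the upper bound in (i), it suffices to consider subsequences on which $L\to\infty$ or $L$ is bounded. Theorem 4 covers the first case. In the second,
$$\mathcal G(D)\le\mathcal R_m^*-\mathcal R_{m+q}^*\le\sum_j\mathbb E\log\Big(1+\frac{\chi_q^2}{\chi^2_{m-j+1}}\Big)\le Cq,$$
with independent chi-squared variables, and $q=O(p)$. ∎

### Proof of Theorem 2

*Step 1 (bounds on $H$).* For $j>j_0$, let $h_j=v_j^\top A_j^{-1}v_j$. Since $\det A_j/\det A_{j-1}=1/(1-h_j)$, we have $\sum_jh_j\le\widehat L$.

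Let $u_j$ be the orthogonal projection of $e_j$ onto
$$\mathcal N_j=\Big\{y\in\mathbb R^p:\ y_i=0\text{ for }i>j,\ \ \sum_iy_iv_i=0\Big\}.$$
Its entries are $\delta_{ij}-v_j^\top A_j^{-1}v_i$ for $i\le j$, and $|u_j|^2=1-h_j$. If $j'<j$, then $u_{j'}\in\mathcal N_j$, so $u_{j'}^\top u_j=u_{j'}^\top e_j=0$.

Row $j$ of $H$ is $(1-h_j)e_j-u_j$, and its squared norm is $h_j(1-h_j)$. Hence
$$\|H\|\le2,\qquad\|H\|_F^2\le\widehat L .$$
Each submatrix $(H_{ji})_{j>r,\,i\le r}$ has rank at most $k$, so its squared Frobenius norm is at most $4k$. Summing over $r$ gives
$$\sum_{i<j}(j-i)H_{ji}^2\le4kp .$$

*Step 2 (the second term of (4)).* For large $C_0$ we have $\|\Phi\|\le C\kappa\le1/2$, which proves positive definiteness. Since $\nu_i/\nu_j\le1+C(j-i)/p$, Step 1 gives
$$\tfrac12\|\Phi\|_F^2=\kappa^2\sum_{i<j}\frac{\nu_i}{\nu_j}H_{ji}^2\le\kappa^2(\widehat L+Ck).$$
These constants depend only on $c$. Using $\kappa(\widehat L+Ck)\le k\beta_\varepsilon$ and enlarging $C_0$, we obtain
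$$\operatorname{tr}\Phi-\log\det(I+\Phi)\le(1+C\kappa)\kappa^2(\widehat L+Ck)\le\kappa^2(\widehat L+C_0k)=\kappa k\beta_\varepsilon .$$

*Step 3 (the first term of (4)).* Write $\partial_{ij}=v_i^\top\nabla_{v_j}$. For $i<j$ and $j>j_0$,
$$H_{ji}=\frac{v_i^\top A_{j-1}^{-1}v_j}{1+v_j^\top A_{j-1}^{-1}v_j},\qquad \partial_{ij}H_{ji}=(1-h_j)\,v_i^\top A_{j-1}^{-1}v_i-2H_{ji}^2 .$$
Also $\partial_{ij}\kappa=-2\kappa\Pi_{ij}/(\widehat L+C_0k)$, where $\Pi=(v_i^\top A_p^{-1}v_j)_{i,j}$ is a projection of rank $k$. These derivatives are bounded. By Lemma 1, the first term of (4) is therefore
$$-2\,\mathbb E\sum_{i<j}\nu_j^{-1}\partial_{ij}(\kappa H_{ji}).$$
Now
$$\sum_{i<j}\partial_{ij}H_{ji}=(1-h_j)(k-2h_j)\ge k-3kh_j$$
for each $j>j_0$, and $|\operatorname{tr}(N^{-1}H\Pi)|\le Ck/p$. Since $\kappa\sum_jh_j\le k\beta_\varepsilon$, the first term of (4) is at most $-2k\beta_\varepsilon\mathbb E\kappa+Ck^2/p$. Step 2 and Jensen's inequality yield
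$$\mathcal R(\widehat\Sigma_{\rm seq})-\mathcal R_m^*\le-\frac{k^2\beta_\varepsilon^2}{\mathbb E\widehat L+C_0k}+\frac{Ck^2}p .$$

*Step 4 (the mean of $\widehat L$).* Since $\mathbb EW^{-1}=I/(m-p-1)$,
$$\mathbb E\operatorname{tr}A_p\le\frac{pk+pq\Delta}{m-p-1}.$$
Let $Z'$ be the leading $k\times j_0$ block of $Z$. Then $A_{j_0}\succeq Z'Z'^\top/\|W\|$, so (2) and (F2) give $\mathbb E\operatorname{tr}A_{j_0}^{-1}\le Ck$. Apply $\log\det A\le k\log(\operatorname{tr}A/k)$ to $A_p$ and to $A_{j_0}^{-1}$, and use Jensen's inequality. This gives
$$\mathbb E\widehat L\le k\{\log(1+q\Delta/k)+C\},$$
which completes the proof. ∎

### Proof of Theorem 3

Fix a small $\varepsilon>0$ and let $r=\lfloor\varepsilon p\rfloor$. All bounds below are uniform over $\Delta\le D$.

*Step 1 (the range of the roots).* We have
$$\mathbb E\mu_{p-r}\le\frac{\mathbb E\operatorname{tr}V^\top V}r=\frac{pq(1+\Delta)}{r(m-p-1)}\le C(1+D).$$
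Let $V'$ and $Z'$ consist of the first $p-r$ columns of $V$ and $Z$, and let $W'$ be the corresponding block of $W$. By eigenvalue interlacing and (2),
$$\mathbb E\mu_{2r}^{-1}\le\frac{\mathbb E\operatorname{tr}(V'^\top V')^{-1}}r=\frac{\mathbb E\operatorname{tr}\{W'(Z'^\top Z')^{-1}\}}r\le\frac{mp}{r(r-1)}\le C .$$
Thus $x_j=\mathbb E\log\mu_j$ is finite and increasing for $2r\le j\le p-r$, and $x_{p-r}-x_{2r}\le L+C$.

*Step 2 (one block).* The function $\phi(x)=1/(e^x-1)$ is convex and decreasing on $(0,\infty)$. Hence
$$\mathbb E\{\mu_i/(\mu_j-\mu_i)\}\ge\phi(x_j-x_i).$$
Divide $[2r,p-r]$ into blocks of $r$ consecutive indices, discarding the remainder. For block $u$, let $\bar\nu_u$ be its largest $\nu_j$, and let $\ell_u$ be $\sqrt L$ plus the range of its $x_j$. Then $\sum_u\ell_u\le\{1+o(1)\}L$.

Within a block, the $r-h$ differences $x_{i+h}-x_i$ sum to at most $h\ell_u$. Put $r'=(1-\varepsilon)r$. For $h\le\varepsilon r$, convexity gives
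$$\sum_i\phi(x_{i+h}-x_i)\ge r'\phi(h\ell_u/r').$$
The contribution of the block to the sum in Proposition 1 is therefore at least
$$\frac{4r'}{\bar\nu_u^2}\sum_{h\le\varepsilon r}h\,\phi\Big(\frac{h\ell_u}{r'}\Big)=\{1+o(1)\}\frac{4r'^3}{\bar\nu_u^2\ell_u^2}\int_0^\infty\frac{x\,dx}{e^x-1}.$$
Here we used $\ell_u/r'\to0$ and $\ell_u\to\infty$. The integral equals $\pi^2/6$.

*Step 3 (summation).* All omitted terms are positive. Put $w_u=r'\bar\nu_u^{-2/3}$. By Hölder's inequality,
$$\mathcal R_m^*-\mathcal R(\widehat\Sigma_{\rm root})\ge\{1+o(1)\}\frac{2\pi^2}3\sum_u\frac{w_u^3}{\ell_u^2}\ge\{1+o(1)\}\frac{2\pi^2}{3L^2}\Big(\sum_uw_u\Big)^3 .$$
Let $p\to\infty$, then $\varepsilon\to0$, and apply (3). ∎

### Proof of Theorem 4

We now draw $\Theta$ from a prior. Call a symmetric random matrix $J$ a *score* for $Z$ if $(Z,J)$ is independent of $T$ and
$$\mathbb E\,\partial_tf(Ze^{t\Xi^\top})=\mathbb E\{f(Z)\operatorname{tr}(\Xi J)\}$$
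for all lower triangular $\Xi$ and all smooth compactly supported $f$. A score may depend on latent variables used to generate $Z$.

The first lemma plays the role of the van Trees inequality.

**Lemma 2.** *Let $\Gamma$ be a random matrix with $I\preceq\Gamma\preceq(D/5)I$. Given $\Gamma$, let $Z$ have independent $\mathcal N_p(0,\Gamma)$ rows. Let $J$ be a score for $Z$ with finite fourth moments. Then*
$$\mathcal G(D)\le\mathcal I+C\big\{\mathcal I\,p^{-4}\,\mathbb E\|J\|_4^4\big\}^{1/2}+e^{-p/C},$$
*where*
$$\mathcal I=\frac12\sum_{a,b}\frac{\mathbb EJ_{ab}^2}{\nu_a\nu_b}\Big(1+C\,\frac{1+|a-b|}p\Big).$$

*Proof.* Given $\Gamma$, draw the rows of $\Theta$ independently from $\mathcal N_p(0,\Gamma-I)$. This produces the stated law of $Z$, and
$$\mathbb P(\Delta>D)\le\mathbb P(\chi^2_{pq}>5pq)\le e^{-pq}.$$

*Reduction to bounded rules.* Take any rule (1), and clip the eigenvalues of $m\Psi$ to the interval $[1/C,C]$ of (F2). In the eigenbasis of $\Psi$, the loss depends on its eigenvalues $\psi_i$ through $\sum_i\{\psi_i(T^\top T)_{ii}-\log\psi_i\}$. So clipping does not increase the loss on the event in (F2).

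The clipped loss is always at most $Cp\{\|W/m\|+\|(W/m)^{-1}\|\}$. By Cauchy–Schwarz, the Bayes risk of the clipped rule exceeds the maximum risk of the original rule over $\Delta\le D$ by at most $e^{-p/C}$. It therefore suffices to bound (4) from below, under the prior, for rules with $\|\Phi\|\le C$.

*Transfer of the score.* We have
$$Ve^{t\Xi^\top}=Ze^{t(T\Xi T^{-1})^\top}T^{-\top},$$
and $T\Xi T^{-1}$ is lower triangular. Apply Lemma 1, and then the score identity conditionally on $T$. This gives
$$\mathbb E(T^\top T-N\mid V)=-\mathbb E(\widetilde J\mid V),$$
where $\widetilde J$ is the symmetric matrix with
$$\widetilde J_{ij}=(T^{-1}JT)_{ij}=\sum_{a\le i}\sum_{b\ge j}(T^{-1})_{ia}J_{ab}T_{bj}\qquad(i\le j).\tag{5}$$
With $\Omega=N^{-1/2}\widetilde JN^{-1/2}$, the right side of (4) becomes
$$\mathbb E\{\operatorname{tr}\Phi-\log\det(I+\Phi)-\operatorname{tr}(\Phi\Omega)\}.$$

For $-1<y\le C$ and real $x$,
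$$y-\log(1+y)-xy\ge-x^2/2-C|x|^3 .$$
For $|x|\le1/2$ this holds because the minimum over $y$ is $x+\log(1-x)$. For $|x|>1/2$ it holds because $y$ is bounded. Applying it in the eigenbasis of $\Phi$ shows that (4) is at least
$$-\tfrac12\mathbb E\|\Omega\|_F^2-C\big(\mathbb E\|\Omega\|_F^2\ \mathbb E\|\Omega\|_4^4\big)^{1/2}.$$

*Moments of $\Omega$.* By (F3), (F2) and independence, $\mathbb E\|\Omega\|_4^4\le Cp^{-4}\mathbb E\|J\|_4^4$.

For fixed $i\le j$, the coefficients $(T^{-1})_{ia}T_{bj}$ in (5) are orthogonal in $L^2$. If two of them have different $b$, the one with larger $b$ contains an independent centered factor. If they have the same $b$ and different $a$, use the invariance of the law of $T$ under conjugation by diagonal sign matrices.

For $a<i$, block inversion gives $(T^{-1})_{ia}=-T_{ii}^{-1}(T_{i,<i}T_{<i}^{-1})_a$, where $T_{<i}$ is the leading block of order $i-1$. The last factor has second moment $1/(m-i)$. Consequently the second moment of $(T^{-1})_{ia}T_{bj}$ is at most

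- $1+C/p$ if $(a,b)=(i,j)$;
- $C/p$ if exactly one of $a<i$ and $b>j$ holds;
- $C/p^2$ if both hold.

For given $a\le b$, at most $2(b-a)$ pairs $(i,j)$ are of the second kind, and at most $(b-a)^2$ are of the third. Since all $\nu_j\asymp p$, it follows that $\frac12\mathbb E\|\Omega\|_F^2\le\mathcal I$. ∎

The second lemma constructs a random triangular matrix of small information. Its algebra is the ground-state calculation for Calogero–Sutherland systems (Olshanetsky and Perelomov 1983).

**Lemma 3.** *Fix $\varepsilon\in(0,1)$. For all large $k$ and all $\ell\ge\pi$, there are a random lower triangular $k\times k$ matrix $F$ and a symmetric random matrix $J$ such that $I\preceq FF^\top\preceq e^\ell I$ and*
$$\mathbb E\,\partial_tf(e^{t\Xi}F)=\mathbb E\{f(F)\operatorname{tr}(\Xi J)\}$$
*for all smooth $f$ and lower triangular $\Xi$. Moreover,*
$$\mathbb E\|J\|_F^2\le\frac{4\pi^2(1+\varepsilon)^3k^3}{3\ell^2}+2k^2,\qquad\mathbb E\|J\|_4^4\le Ck^5 .$$

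*Proof.* Put $\alpha=\lfloor\varepsilon k\rfloor$, $\omega=\pi/\ell$ and $\theta_i=\omega s_i$. Draw $s\in(0,\ell)^k$ with density
$$g(s)\propto\prod_{i<j}|\cos\theta_i-\cos\theta_j|\prod_i\sin^\alpha\theta_i .$$
Let $\Lambda$ have eigenvalues $e^{s_i}$ and independent Haar eigenvectors. Define $F$, with positive diagonal, by $F^\top F=\Lambda$.

*The score.* The invariant measure $\det(\Lambda)^{-(k+1)/2}d\Lambda$ corresponds to right Haar measure for $F$. Relative to it, $F$ has density proportional to
$$\varpi=g(s)\Big/\prod_{i<j}\Big|\sinh\frac{s_i-s_j}2\Big| .$$
The zeros at $s_i=s_j$ cancel, so $\varpi$ is Lipschitz with compact support. Put $\eta=-2\nabla_s\log\varpi=\xi-2\omega\zeta$, where
$$\xi_i=\sum_{j\ne i}\coth\frac{s_i-s_j}2,\qquad \zeta_i=\frac12\sum_{j\ne i}\Big(\cot\frac{\theta_i-\theta_j}2+\cot\frac{\theta_i+\theta_j}2\Big)+\alpha\cot\theta_i .$$

Let $o_i$ be the eigenvectors of $FF^\top$, and let $\rho_j=k+1-2j$. Under $F\mapsto e^{t\Xi}F$, we have $\partial_ts_i=2o_i^\top\Xi o_i$, and right Haar measure is multiplied by $\exp(-t\sum_j\rho_j\Xi_{jj})$. Differentiating as in Lemma 1 proves the required identity with
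$$J=\sum_i\eta_io_io_i^\top+\operatorname{diag}(\rho).$$
Taking $f=1$ gives $\mathbb EJ=0$. Hence $\mathbb E\|J\|_F^2=\mathbb E|\eta|^2-|\rho|^2$.

*The second moment.* Define
$$S_1=\sum_{i\ne j}\sinh^{-2}\frac{s_i-s_j}2,\qquad S_2=\sum_{i\ne j}\Big(\csc^2\frac{\theta_i-\theta_j}2+\csc^2\frac{\theta_i+\theta_j}2\Big),\qquad S_3=\sum_i\csc^2\theta_i .$$
Then
$$\begin{aligned}
|\xi|^2&=|\rho|^2+S_1,\\
|\zeta|^2&=S_2/4+\alpha^2S_3-\sum_{i=0}^{k-1}(i+\alpha)^2,\\
\operatorname{div}_s\eta&=-S_1/2+\omega^2S_2/2+2\omega^2\alpha S_3 .
\end{aligned}$$
For the first identity, the three cross products of hyperbolic cotangents on any triple of indices sum to $1$. For the second, put $x_i=\cos\theta_i$ and write $\zeta_i=\alpha\cot\theta_i-\sin\theta_i\sum_{j\ne i}(x_i-x_j)^{-1}$. The three cross products on a triple then sum to $-1$, the second divided difference of $1-x^2$, and the summand of $S_2$ equals $4(1-x_ix_j)/(x_i-x_j)^2$. The third identity follows by differentiation.

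The field $\eta$ is smooth in the open cube, and $g$ vanishes to order $\alpha$ at its boundary. Since $\nabla_s\log g=\omega\zeta$, integration by parts gives $\omega\,\mathbb E\,\eta^\top\zeta=-\mathbb E\operatorname{div}_s\eta$. Combining this with $|\eta|^2=|\xi|^2-4\omega^2|\zeta|^2-4\omega\eta^\top\zeta$ yields
$$\mathbb E\|J\|_F^2=4\omega^2\sum_{i=0}^{k-1}(i+\alpha)^2+\mathbb E\{\omega^2S_2-S_1-4\omega^2\alpha(\alpha-2)S_3\}.$$

For $0<|x|\le\ell$ we have $\omega^2\csc^2(\omega x/2)-\sinh^{-2}(x/2)\le2$. Convexity of $\csc^2$ gives $\sum_{i\ne j}\csc^2\{(\theta_i+\theta_j)/2\}\le kS_3$. Since $4\alpha(\alpha-2)\ge k$ for large $k$, the last expectation is at most $2k^2$. The first term is at most $4\omega^2(k+\alpha)^3/3$.

*The fourth moment.* For $0<|x|\le\ell$ we have $|\coth(x/2)-\omega\cot(\omega x/2)|\le2$. Hence $\|J\|\le Ck\max_i\csc\theta_i$. The variables $\sin^2(\theta_i/2)$ form the Jacobi ensemble: they are distributed as the eigenvalues of $W_1(W_1+W_2)^{-1}$ for independent $W_1,W_2\sim\mathcal W_k(k+\alpha,I)$. By (F2), $\mathbb E\max_i\csc^4\theta_i\le C$. ∎

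We now prove the two bounds of Theorem 4. Put $L'=\log(D/5)$, so that $L'/L\to1$. Let $G$ be a standard normal $q\times p$ matrix with columns $g_a$.

*First bound.* Let
$$\beta=\sum_j\nu_j^{-1},\qquad\lambda_j=\frac{L'}{\beta\nu_j},\qquad t_j=\sum_{i\le j}\lambda_i .$$
Take $\Gamma=\operatorname{diag}(e^{t_j})$ and $Z=G\Gamma^{1/2}$. Gaussian integration by parts gives the score
$$J_{ab}=(g_a^\top g_b-q\delta_{ab})\,e^{-|t_a-t_b|/2}.$$
The $\lambda_j$ are increasing and of order $L/p$. Therefore
$$\mathcal I\le q\sum_a\nu_a^{-2}\sum_{h\ge0}e^{-h\lambda_a}\Big(1+C\frac{1+h}p\Big)=\{1+o(1)\}\,q\sum_a\frac1{\nu_a^2\lambda_a}=\{K_1(c)+o(1)\}\frac qL .$$

Expand $\operatorname{tr}J^4$ over cycles $(a_1,a_2,a_3,a_4)$. Each factor $g_a^\top g_b-q\delta_{ab}$ is a sum of $q$ independent centered terms. The expected product of four such factors is $O(q)$ unless $a_1=a_3$ or $a_2=a_4$, in which case it is $O(q^2)$. The exponential weights have row sums $O(p/L)$. Thus
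$$p^{-4}\mathbb E\|J\|_4^4\le Cp^{-3}\{q(p/L)^3+q^2(p/L)^2\}=O(q/L^2).$$
Lemma 2 gives $\mathcal G(D)\le\{K_1(c)+o(1)\}q/L$.

*Second bound.* Split the responses into $r=\lfloor L^{3/4}\rfloor$ consecutive blocks whose sizes $k_u$ differ by at most one. Let $\underline\nu_u$ be the smallest $\nu_j$ in block $u$, and put $w_u=k_u\underline\nu_u^{-2/3}$.

Place intervals $[t_u,t_u+\ell_u]$ in $[0,L']$ in increasing order, separated by gaps of length $3\log L$. Choose $\ell_u$ proportional to $w_u$, with $\sum_u\ell_u=L'-3r\log L\sim L$. Then $\ell_u\asymp L^{1/4}$, and Condition 2 gives $k_u\gtrsim L^{5/4}$.

Independently for each block, take the pair from Lemma 3 with parameters $(k_u,\ell_u)$, and multiply the triangular matrix by $e^{t_u/2}$. Call the resulting pair $(F_u,J_u)$. Let $\Gamma$ be block diagonal with blocks $F_uF_u^\top$, and put $Z_u=G_uF_u^\top$, where the subscript selects a block of columns.

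If $\Xi$ lies within block $u$, then $Z_ue^{t\Xi^\top}=G_u(e^{t\Xi}F_u)^\top$, so Lemma 3 applies. For directions between blocks, use Gaussian integration by parts given $\Gamma$. Together these give a score $J$ with diagonal blocks $J_u$ and upper blocks
$$J_{u'u}=F_{u'}G_{u'}^\top G_uF_u^{-1}\qquad(u'<u).$$

The gaps ensure that $\|F_{u'}\|\,\|F_u^{-1}\|\le L^{-3/2}$. Hence the off-diagonal part $J'$ of $J$ satisfies
$$\mathbb E\|J'\|_F^2\le p^2qL^{-3},\qquad\|J'\|\le rL^{-3/2}\|G\|^2 .$$
Since $\mathbb E\|G\|^8\le Cp^4$, Lemma 3 gives
$$p^{-4}\mathbb E\|J\|_4^4\le Cp\,(r^{-4}+r^4L^{-6})=O(p/L^3).$$
Finally, $k_u^2=o(k_u^3/\ell_u^2)$ and $k_u=o(p)$, so
$$\mathcal I\le\{1+o(1)\}(1+\varepsilon)^3\,\frac{2\pi^2}3\sum_u\frac{w_u^3}{\ell_u^2}+O\Big(\frac p{L^3}\Big)=\{(1+\varepsilon)^3K_2(c)+o(1)\}\frac p{L^2}$$
by (3). Apply Lemma 2 and let $\varepsilon\to0$. ∎

## References

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9.

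Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12.

Bodnar, T., Derumigny, A. and Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57.

Chen, Z. and Dongarra, J. J. (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* 27.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I.

Dey, D. K. and Srinivasan, C. (1985). Estimation of a covariance matrix under Stein's loss. *Ann. Statist.* 13.

Gohberg, I. C. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space.* American Mathematical Society.

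Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.* 86.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

Karamikabir, H. and Arashi, M. (2026). Restricted nonlinear shrinkage of high-dimensional residual covariance matrices in multivariate regressions. arXiv:2607.20576.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* 28.

Kubokawa, T. and Srivastava, M. S. (2003). Estimating the covariance matrix: a new approach. *J. Multivariate Anal.* 86.

Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. *Bernoulli* 24.

Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25.

Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

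Loh, W.-L. (1991). Estimating covariance matrices. *Ann. Statist.* 19.

Olshanetsky, M. A. and Perelomov, A. M. (1983). Quantum integrable systems related to Lie algebras. *Phys. Rep.* 94.

Sinha, B. K. and Ghosh, M. (1987). Inadmissibility of the best equivariant estimators of the variance-covariance matrix, the precision matrix, and the generalized variance under entropy loss. *Statist. Decisions* 5.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* 16.

Tsukuma, H. and Kubokawa, T. (2016). Unified improvements in estimation of a normal covariance matrix in high and low dimensions. *J. Multivariate Anal.* 143.
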